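# A Short Proof of Consistency and the Convergence Rate for Regression Under a Smoothness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two estimators of a regression function on $\mathbb{R}^d$ with square integrable derivatives of order $m>d/2$. One minimizes the squared error under a bound on roughness, and the other minimizes roughness under a bound on the squared error. Lim showed that both estimators and their derivatives are consistent, and that the first converges at the rate $n^{-m/(2m+d)}$. We derive these results from a single textbook estimate for piecewise polynomial approximation. A fixed grid gives consistency, and a shrinking grid gives the rate. No covering numbers, chaining, or eigenvalue asymptotics are needed, and the rate no longer requires sub-Gaussian errors. We also show that the integrated squared error, which tends to zero almost surely, can have infinite mean, and we give conditions under which its mean tends to zero.

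## 1. Introduction

An unknown function $f_*:\mathbb{R}^d\to\mathbb{R}$ is to be recovered on the cube $Q=[a,b]^d$, together with its partial derivatives, from observations

$$Y_i=f_*(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$

Fix an integer $m>d/2$. A candidate $f$ is judged by its lack of fit and its roughness,

$$E_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad J(f)=\sum_{|\alpha|=m}\int_{\mathbb{R}^d}\{D^\alpha f(x)\}^2dx .$$

Let $\mathcal F_m$ be the space of distributions with finite roughness. Bounding one criterion and minimizing the other gives two problems:

$$\text{Problem (A):}\quad \text{Minimize}_{f\in\mathcal F_m}\ E_n(f)\quad\text{subject to } J(f)\le U_n,$$

$$\text{Problem (B):}\quad \text{Minimize}_{f\in\mathcal F_m}\ J(f)\quad\text{subject to } E_n(f)\le S_n.$$

Let $\hat f_n$ and $\hat g_n$ be any measurably chosen solutions of (A) and (B), respectively. The main results of Lim [9, theorems 1–3] are the consistency of these estimators and of their derivatives of order less than $m$, and the convergence rate of $\hat f_n$.

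Our proof rests on one observation. A function of bounded roughness is uniformly close to a piecewise polynomial on a grid of $k^d$ cells, and regression on piecewise polynomials is a finite-dimensional problem. The polynomials that $J$ fails to control lie inside this finite-dimensional space, so they need no separate treatment. The contributions are as follows.

1. We prove consistency for both estimators at once by holding $k$ fixed as $n\to\infty$. The only probabilistic input is the strong law of large numbers for the entries of a finite matrix.

2. We prove the rate by taking $k\approx n^{1/(2m+d)}$ and computing two second moments. This removes the assumptions in [9] that the errors are sub-Gaussian and that the design has a density.

3. We settle the meaning of the conclusion $\mathbb{E}(D^\alpha\hat g_n(X)-D^\alpha f_*(X))^2\to0$ in [9], and of its analogue for $\hat f_n$. If $\mathbb{E}$ averages over the new point $X$ with the data held fixed, the conclusion holds almost surely under the hypotheses of [9]. If $\mathbb{E}$ also averages over the data, it is false under those hypotheses. We give counterexamples, and we prove this second version for Problem (A) with nonrandom $U_n$, apart from a noiseless case in which it can fail.

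### 1.1. Literature Review

Lim [9, appendix B] first bounds the estimator and its modulus of continuity by means of the Sobolev integral identity. Covering arguments, a truncation, and interpolation inequalities then give consistency. The rate comes from the entropy bound of Birman and Solomyak [3] and a chaining inequality of van de Geer [16, lemma 8.4]. None of these steps is used here.

There are other routes to consistency. Gallant and Nychka [8] and Yatchew and Bos [19] combine the compactness of a Sobolev ball with a uniform law of large numbers. This requires a bound on the full Sobolev norm, which Problems (A) and (B) do not supply. Van de Geer and Wegkamp [17] characterize the consistency of least squares through empirical process theory. Peng [14] obtains sup-norm rates for several least squares estimators by local perturbations.

Rates can also be obtained from spectral information. Utreras [15] treats penalized thin-plate splines on quasi-uniform designs, and Bach [2] builds on those results. Wainwright [18, chapter 13] bounds the error of constrained kernel regression in terms of kernel eigenvalues, whose decay must then be established. Compactness, entropy bounds, and eigenvalue decay can each be derived from approximation estimates such as Lemma 1 below. We shorten the proof by using the approximation directly.

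The ingredients have earlier sources. Lemma 1 is the classical estimate associated with Birman and Solomyak [3] and Bramble and Hilbert [4]. Convergence of an empirical Gram matrix is standard in series estimation; see Newey [12]. The projection of the noise in our proof of the rate follows Dalalyan et al. [6] and, most closely, Ortelli and van de Geer [13]. The latter project Gaussian noise onto piecewise polynomials and obtain rates for trend filtering up to logarithmic factors. Representing a noise term by an element of a Hilbert space and computing its second moment is a device used by Eggermont and LaRiccia [7, chapter 13] for univariate splines, together with a comparison of empirical and integral norms. Combining these two devices avoids both the logarithm and the comparison of norms.

### 1.2. Organization of This Paper

Section 2 fixes the notation and states the approximation lemma. Section 3 contains the main theorems, Section 4 treats expectations over the data, and Section 5 concludes. The whole proof of the main theorems is in Appendix A. Appendix B proves the results of Section 4.

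## 2. Definitions and Preliminaries

We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L_2$ norms on $Q$. For $u,w\in\mathbb{R}^n$, let $\langle u,w\rangle_n=n^{-1}\sum_iu_iw_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. In these expressions a function stands for its vector of values at $X_1,\dots,X_n$, and $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Thus, with $h=f-f_*$,

$$E_n(f)=\|\boldsymbol\varepsilon-h\|_n^2=E_n(f_*)+\|h\|_n^2-2\langle\boldsymbol\varepsilon,h\rangle_n. \tag{1}$$

Let $\mathcal P_{m-1}$ be the space of polynomials of degree less than $m$, and let $M$ be its dimension. Put $\|f\|_m=J(f)^{1/2}$, with associated bilinear form $(\cdot,\cdot)_m$. Because $2m>d$, the elements of $\mathcal F_m$ are continuous functions that lie in the Sobolev space $W_m(K)$ of every cube $K$. The quotient $\mathcal F_m/\mathcal P_{m-1}$ is a separable Hilbert space under $(\cdot,\cdot)_m$; see Meinguet [10].

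Let $|u|_{m,K}^2=\sum_{|\alpha|=m}\int_K(D^\alpha u)^2$. We use the Sobolev and Poincaré inequalities on the unit cube $Q_0$: for all $u\in W_m(Q_0)$,

$$\sup_{Q_0}|u|\le C\|u\|_{W_m(Q_0)},\qquad \inf_{p\in\mathcal P_{m-1}}\|u-p\|_{W_m(Q_0)}\le C|u|_{m,Q_0}, \tag{2}$$

where $C$ depends only on $m$ and $d$. See Adams and Fournier [1, theorem 4.12] and Ciarlet [5, theorem 3.1.1].

For $k\ge1$, partition $Q$ into $k^d$ congruent cubic cells, taken half-open except along the boundary of $Q$. Let $V_k$ be the space of functions that agree on each cell with an element of $\mathcal P_{m-1}$, so that $\dim V_k=Mk^d$. Let $\Pi_k$ be the orthogonal projection of $L_2(Q)$ onto $V_k$. Derivatives of elements of $V_k$ are taken cell by cell.

**Lemma 1.** *There is a constant $C_0=C_0(m,d,b-a)$ such that, for all $h\in\mathcal F_m$, $k\ge1$, and $|\alpha|<m$,*

$$\|h-\Pi_kh\|_\infty\le C_0k^{d/2-m}\|h\|_m,\qquad \|D^\alpha(h-\Pi_kh)\|_2\le C_0k^{|\alpha|-m}\|h\|_m .$$

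## 3. Consistency and Rates of Convergence

The model is that of Lim [9, assumptions 2 and 3].

**Assumption 1.** *We have $2m>d$ and $f_*\in\mathcal F_m$. The pairs $(X,\varepsilon),(X_1,\varepsilon_1),(X_2,\varepsilon_2),\dots$ are independent and identically distributed (iid) in $Q\times\mathbb{R}$, with $\mathbb{E}(\varepsilon\mid X)=0$ and $\mathbb{E}(\varepsilon^2\mid X)=\sigma^2<\infty$.*

**Assumption 2.** *$X$ has a positive continuous density $\tau$ on $Q$.*

Under Assumption 2, the norm $\|h\|_\tau=(\int_Qh^2\tau)^{1/2}$ is equivalent to $\|h\|_2$. If $h$ depends on the data, then $\|h\|_\tau^2$ is the expectation of $h(X)^2$ given the data.

The next two theorems apply to any sequence of estimators $f_n\in\mathcal F_m$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that, almost surely (a.s.),*

$$\limsup_{n\to\infty}J(f_n)<\infty\quad\text{and}\quad\limsup_{n\to\infty}E_n(f_n)\le\sigma^2. \tag{3}$$

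*Then, a.s.,*

$$\|f_n-f_*\|_\infty\to0\quad\text{and}\quad\|D^\alpha f_n-D^\alpha f_*\|_\tau\to0\quad\text{for }0\le|\alpha|\le m-1. \tag{4}$$

**Theorem 2.** *Let Assumption 1 hold. Suppose that $J(f_n)=\mathcal O_p(1)$ and that $E_n(f_n)\le E_n(f_*)$ with probability tending to one. Then*

$$\|f_n-f_*\|_n=\mathcal O_p(n^{-m/(2m+d)}). \tag{5}$$

The hypotheses of the next corollary are those of [9]. Part (i) gives theorems 1 and 2 of that paper, with the expectations taken given the data. Part (ii) gives its theorem 3, without the sub-Gaussian assumption.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $f_n$ be $\hat f_n$ or $\hat g_n$. Suppose that, a.s., $\limsup_nJ(f_n)\le c$ for a constant $c$, and*

$$\|f_n-f_*\|_n^2\le2\langle\boldsymbol\varepsilon,f_n-f_*\rangle_n+A_n$$

*for all large $n$, where the $A_n$ are random variables.*

i. *If $\limsup_nA_n\le0$ a.s., then (4) holds.*

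ii. *If $A_n=0$, then (5) also holds.*

Corollaries 1–3 of [9], which impose conditions on the tuning constants, follow as well.

**Corollary 2.** *Let Assumptions 1 and 2 hold.*

i. *If, a.s., $\limsup_nU_n<\infty$ and $U_n\ge J(f_*)$ for all large $n$, then $\hat f_n$ satisfies (4) and (5).*

ii. *If, a.s., $\limsup_nS_n\le\sigma^2$ and $\limsup_nJ(\hat g_n)<\infty$, then $\hat g_n$ satisfies (4).*

## 4. Expectations over the Data

The proofs in [9] use $\mathbb{E}$ in two senses. Inequality (B.20) there bounds $\mathbb{E}(D^\alpha\hat g_n(X)-D^\alpha f_*(X))^2$ by a quantity that depends on the data, so the expectation is the conditional one in (4). Elsewhere a truncated error is averaged over the data, and the truncation is removed after the passage to the limit. That step aims at the statement

$$\mathbb{E}\|D^\alpha f_n-D^\alpha f_*\|_\tau^2\to0\quad\text{for }0\le|\alpha|\le m-1. \tag{6}$$

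By bounded convergence, (4) implies that $\mathbb{E}\min\{c,\|D^\alpha f_n-D^\alpha f_*\|_\tau^2\}\to0$ for every $c>0$. Removing the truncation requires uniform integrability, which the hypotheses do not provide.

**Proposition 1.** *Let $d=1$, $m=2$, and $f_*=0$, and let $X$ be uniform on $[0,1]$. In each case below, the hypotheses of Corollary 1(i) hold, and (6) fails for $\alpha=0$.*

i. *The errors are standard normal and independent of the design, $S_n=1+n^{-1/4}$, and $f_n=\hat g_n$. Here $\mathbb{E}\|\hat g_n\|_\tau^2=\infty$ for every $n\ge2$.*

ii. *In the setting of (i), $U_n=J(\hat g_n)$ and $f_n=\hat f_n$.*

iii. *The errors vanish, $(U_n)$ is a suitable nonrandom unbounded sequence, and $f_n$ is a suitable solution of Problem (A).*

Statement (6) does hold when the roughness is bounded from a nonrandom index onward.

**Theorem 3.** *In addition to the hypotheses of Theorem 1, suppose that there are constants $c$ and $n_0$ such that $J(f_n)\le c$ and $E_n(f_n)\le c(1+\|\boldsymbol\varepsilon\|_n^2)$ a.s. for every $n\ge n_0$. Then (6) holds, and $\mathbb{E}\|f_n-f_*\|_\infty^2\to0$.*

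**Corollary 3.** *Let $\hat f_n$ satisfy the hypotheses of Corollary 1(i) or Corollary 2(i), with $(U_n)$ nonrandom. If $\sigma>0$ or $(U_n)$ is bounded, then $\hat f_n$ satisfies (6).*

Parts (ii) and (iii) of Proposition 1 show that neither restriction in Corollary 3 can be dropped.

## 5. Conclusions

Consistency requires only bounded roughness and a fit that is asymptotically as good as that of $f_*$. The rate (5) follows when the fit is at least as good as that of $f_*$, and two moments of the errors suffice. Two questions from [9] are not resolved here: whether $S_n\to\sigma^2$ alone makes $\hat g_n$ consistent, and which choices of $S_n$ give $\hat g_n$ the rate (5).

## Appendix A. Proofs of Lemma 1, Theorems 1 and 2, and Corollaries 1 and 2

**Proof of Lemma 1.** Let $\pi$ be the $L_2(Q_0)$ projection onto $\mathcal P_{m-1}$. It is bounded on $W_m(Q_0)$, because all norms on $\mathcal P_{m-1}$ are equivalent. For every $p\in\mathcal P_{m-1}$ we have $u-\pi u=(u-p)-\pi(u-p)$. Hence (2) gives

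$$\sup_{Q_0}|u-\pi u|+\|u-\pi u\|_{W_m(Q_0)}\le C'|u|_{m,Q_0}.$$

The projection $\Pi_k$ acts separately on each cell. Rescaling $Q_0$ to a cell $K$ of side $\delta=(b-a)/k$ therefore gives

$$\sup_K|h-\Pi_kh|\le C'\delta^{m-d/2}|h|_{m,K},\qquad\|D^\alpha(h-\Pi_kh)\|_{L_2(K)}\le C'\delta^{m-|\alpha|}|h|_{m,K}.$$

Take the maximum of the first inequality over the cells, and sum the squares of the second. $\square$

**Proof of Theorem 1.** For each $k$, choose a basis $(\phi_j)$ of $V_k$ that is orthonormal for $\|\cdot\|_\tau$. Because $\mathbb{E}(\varepsilon\mid X)=0$, the random variables $\varepsilon/\sigma,\phi_1(X),\dots,\phi_{Mk^d}(X)$ are orthonormal. (If $\sigma=0$, the errors vanish a.s., and we omit the first variable.) By the strong law of large numbers, their empirical Gram matrix tends a.s. to the identity. Its smallest eigenvalue $\gamma_{n,k}$ thus tends to one, and

$$\gamma_{n,k}\,(\sigma^2+\|v\|_\tau^2)\le\|\boldsymbol\varepsilon-v\|_n^2\quad\text{for all }v\in V_k. \tag{A.1}$$

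Fix an outcome for which (3) holds and $\gamma_{n,k}\to1$ for every $k$. Put

$$h_n=f_n-f_*,\qquad L=\sup_n\|h_n\|_m<\infty,\qquad r_k=C_0Lk^{d/2-m}.$$

Then $r_k\to0$, and $\|h_n-\Pi_kh_n\|_\infty\le r_k$ for all $n$ by Lemma 1.

Step 1. We show that $\|h_n\|_2\to0$. By (1) and the triangle inequality, $\|\boldsymbol\varepsilon-\Pi_kh_n\|_n\le E_n(f_n)^{1/2}+r_k$. Applying (A.1) to $v=\Pi_kh_n$ and using (3), we obtain

$$\sigma^2+\limsup_n\|\Pi_kh_n\|_\tau^2\le(\sigma+r_k)^2 .$$

Hence $\limsup_n\|h_n\|_\tau\le r_k+(2\sigma r_k+r_k^2)^{1/2}$. Letting $k\to\infty$ gives $\|h_n\|_\tau\to0$, and so $\|h_n\|_2\to0$.

Step 2. We pass to the stronger norms. For fixed $k$, we have $\|\Pi_kh_n\|_2\le\|h_n\|_2\to0$. Since $V_k$ is finite dimensional, $\|\Pi_kh_n\|_\infty$ and $\|D^\alpha\Pi_kh_n\|_2$ also tend to zero. Lemma 1 now yields

$$\limsup_n\|h_n\|_\infty\le r_k,\qquad\limsup_n\|D^\alpha h_n\|_2\le C_0Lk^{|\alpha|-m}\quad(|\alpha|<m).$$

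Letting $k\to\infty$ proves (4). $\square$

**Proof of Theorem 2.** Let $\rho_n=n^{-m/(2m+d)}$ and $k=\lceil n^{1/(2m+d)}\rceil$, so that

$$k^d/n\le2^d\rho_n^2\quad\text{and}\quad k^{d-2m}/n\le\rho_n^4 .$$

Step 1. We split the noise term. By Lemma 1 and the Riesz representation theorem, for each $x\in Q$ there is $\kappa_x\in\mathcal F_m/\mathcal P_{m-1}$ such that

$$(h-\Pi_kh)(x)=(\kappa_x,h)_m\quad\text{for all }h\in\mathcal F_m,\qquad\|\kappa_x\|_m\le C_0k^{d/2-m}.$$

The map $x\mapsto\kappa_x$ is weakly measurable, and hence measurable by separability.

Let $P$ be the orthogonal projection of $\mathbb{R}^n$ onto $\{(v(X_1),\dots,v(X_n)):v\in V_k\}$. It depends only on the design and has rank at most $Mk^d$. Put $\eta=(I-P)\boldsymbol\varepsilon$ and $Z=n^{-1}\sum_i\eta_i\kappa_{X_i}$. Since $\langle\eta,\Pi_kh\rangle_n=0$, every $h\in\mathcal F_m$ satisfies

$$\langle\boldsymbol\varepsilon,h\rangle_n=\langle P\boldsymbol\varepsilon,h\rangle_n+\langle\eta,h-\Pi_kh\rangle_n=\langle P\boldsymbol\varepsilon,h\rangle_n+(Z,h)_m. \tag{A.2}$$

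Step 2. We compute two second moments. Given the design $\mathbf X=(X_1,\dots,X_n)$, the vector $\boldsymbol\varepsilon$ has mean zero and covariance $\sigma^2I$. Let $G$ be the positive semidefinite matrix with entries $(\kappa_{X_i},\kappa_{X_j})_m$. Then

$$\mathbb{E}(\|P\boldsymbol\varepsilon\|_n^2\mid\mathbf X)=\frac{\sigma^2}{n}\operatorname{tr}P\le\frac{\sigma^2Mk^d}{n},$$

$$\mathbb{E}(\|Z\|_m^2\mid\mathbf X)=\frac{\sigma^2}{n^2}\operatorname{tr}\{(I-P)G\}\le\frac{\sigma^2}{n^2}\operatorname{tr}G\le\frac{\sigma^2C_0^2k^{d-2m}}{n}.$$

By Markov's inequality, both $\|P\boldsymbol\varepsilon\|_n^2$ and $\|Z\|_m$ are $\mathcal O_p(\rho_n^2)$.

Step 3. We conclude. Let $h_n=f_n-f_*$, so that $\|h_n\|_m=\mathcal O_p(1)$. When $E_n(f_n)\le E_n(f_*)$, identities (1) and (A.2) give

$$\|h_n\|_n^2\le2\|P\boldsymbol\varepsilon\|_n\|h_n\|_n+2\|Z\|_m\|h_n\|_m .$$

Using $2st\le2s^2+t^2/2$ on the first term, we find that, with probability tending to one,

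$$\|h_n\|_n^2\le4\|P\boldsymbol\varepsilon\|_n^2+4\|Z\|_m\|h_n\|_m=\mathcal O_p(\rho_n^2).\qquad\square$$

**Proof of Corollary 1.** By (1), the assumed inequality says that $E_n(f_n)\le E_n(f_*)+A_n$. Also, $E_n(f_*)=\|\boldsymbol\varepsilon\|_n^2\to\sigma^2$ a.s. Thus Theorem 1 gives (i), and Theorem 2 gives (ii). $\square$

**Proof of Corollary 2.** In (i), $J(\hat f_n)\le U_n$. Moreover, $f_*$ is eventually feasible, so eventually $E_n(\hat f_n)\le E_n(f_*)$. Both theorems therefore apply. In (ii), $E_n(\hat g_n)\le S_n$, so Theorem 1 applies. $\square$

## Appendix B. Proofs of Proposition 1, Theorem 3, and Corollary 3

**Proof of Proposition 1.** (i) By the law of the iterated logarithm, a.s. $E_n(0)\le S_n$ for all large $n$, and then $J(\hat g_n)=0$. By (1), the hypotheses of Corollary 1(i) hold with $A_n=S_n-E_n(0)$.

Fix $n\ge2$, and write $g=\hat g_n$, $t=X_2-X_1$, and $y=2+2\sqrt{2n}$. For $0<t_0\le1/6$, consider the event on which

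$$\tfrac14\le X_1\le\tfrac13,\quad0<t<t_0,\quad X_i\ge\tfrac34\ (i\ge3),\quad y\le Y_2\le y+1,\quad|Y_i|\le1\ (i\ne2).$$

This event has positive probability, and conditionally on it $t$ is uniform on $(0,t_0)$. We work on this event.

Every residual of $g$ has absolute value at most $\sqrt{nS_n}\le\sqrt{2n}$. Hence $g(X_2)-g(X_1)\ge1$, and $g'(\xi)\ge1/t$ for some $\xi\in(X_1,X_2)$.

Fix a smooth compactly supported $\chi$ that equals one on $[0,1/2]$ and zero on $[3/4,\infty)$. The function $x\mapsto Y_2(x-X_1)\chi(x)/t$ has all its residuals in $[-1,1]$, so it is feasible. It follows that $J(g)\le c_n^2/t^2$, where $c_n$ depends only on $n$. By the Cauchy–Schwarz inequality,

$$g'(X_1)\ge g'(\xi)-\{tJ(g)\}^{1/2}\ge\frac1t-\frac{c_n}{\sqrt t}\ge\frac1{2t},$$

provided that we choose $t_0\le1/(4c_n^2)$.

Finally, $g$ is affine on $(-\infty,X_1]$. Otherwise, replacing it there by its tangent line at $X_1$ would lower $J$ without changing $E_n$. Therefore,

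$$\|g\|_\tau^2\ge\int_0^{1/4}g^2\ge\frac{g'(X_1)^2}{768}\ge\frac1{3072\,t^2}.$$

Since $\int_0^{t_0}t^{-2}dt=\infty$, we conclude that $\mathbb{E}\|g\|_\tau^2=\infty$.

(ii) Here $J(\hat f_n)\le J(\hat g_n)$ and $E_n(\hat f_n)\le E_n(\hat g_n)\le S_n$. So $\hat f_n$ also solves Problem (B), and (i) applies to it.

(iii) Take a smooth $\psi\not\equiv0$ supported in $(1/2,1)$, and let $U_n=4^nJ(\psi)$. Set $f_n=2^n\psi$ if $X_1,\dots,X_n\le1/2$, and $f_n=0$ otherwise. Then $f_n$ is feasible and $E_n(f_n)=0$, so $f_n$ solves Problem (A). A.s. it vanishes for all large $n$, so the hypotheses hold. However, $\mathbb{E}\|f_n\|_\tau^2=2^n\|\psi\|_\tau^2\to\infty$. $\square$

Theorem 3 requires control of nearly degenerate designs. Let $p(x)\in\mathbb{R}^M$ be the vector of monomials of degree less than $m$. Let $\lambda_n$ be the smallest eigenvalue of $H_n=n^{-1}\sum_{i\le n}p(X_i)p(X_i)^T$. One of the monomials is the constant 1, so $\lambda_n\le1$. Bounds such as the next one are known (see Mourtada [11] for much sharper results), and we include a direct proof. From here on, $C$ denotes nonrandom constants that do not depend on $n$.

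**Lemma B.1.** *Under Assumptions 1 and 2, $\limsup_n\mathbb{E}\lambda_n^{-2}<\infty$.*

**Proof of Lemma B.1.** We first show that if $q\not\equiv0$ is a polynomial of degree at most $\ell$ and $0<s<1/\ell$, then $|q|^{-s}$ is integrable over any product of copies of $[a,b]$. Factor $q$ in its last variable $x$ as

$$q=q_0(x')\prod_{j=1}^r(x-z_j(x')),$$

where $q_0\not\equiv0$ is the leading coefficient and $r\le\ell$. This is valid for almost every $x'$. By Hölder's inequality,

$$\int_a^b\prod_{j=1}^r|x-z_j|^{-s}dx\le\sup_{z\in\mathbb{C}}\int_a^b|x-z|^{-rs}dx<\infty .$$

Induction on the number of variables, applied to $q_0$, proves the claim.

The determinant of $H_M$ is a polynomial in $X_1,\dots,X_M$. It is not identically zero, because the vectors $p(x)$ span $\mathbb{R}^M$. The eigenvalues of $H_M$ are bounded, so $\det H_M\le C\lambda_M$. Since $\tau$ is bounded, it follows that $\mathbb{E}\lambda_M^{-s}<\infty$ for some $s>0$.

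For $n\ge M$, take $B=\lfloor n/M\rfloor$ disjoint blocks of $M$ observations, and let $\mu_1,\dots,\mu_B$ be the corresponding iid copies of $\lambda_M$. The smallest eigenvalue is superadditive, and $n\le2MB$. Together with the inequality of arithmetic and geometric means, this gives

$$\lambda_n\ge\frac1{2B}\sum_{j=1}^B\mu_j\ge\frac12\prod_{j=1}^B\mu_j^{1/B}.$$

For $B\ge2/s$, Jensen's inequality yields $\mathbb{E}\lambda_n^{-2}\le4(\mathbb{E}\mu_1^{-2/B})^B\le4(\mathbb{E}\mu_1^{-s})^{2/s}$. $\square$

**Proof of Theorem 3.** Let $N(h)=\|h\|_\infty+\sum_{|\alpha|<m}\|D^\alpha h\|_2$ and $h_n=f_n-f_*$. By Theorem 1, $N(h_n)\to0$ a.s. It suffices to show that $\mathbb{E}N(h_n)^2\to0$.

Let $T_n=1+\|\boldsymbol\varepsilon\|_n^2$ and $q_n=\Pi_1h_n\in\mathcal P_{m-1}$. For $n\ge n_0$, Lemma 1 gives $N(h_n-q_n)\le C$. By (1),

$$\|q_n\|_n\le C+\|\boldsymbol\varepsilon\|_n+E_n(f_n)^{1/2}\le CT_n^{1/2}.$$

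The coefficient vector of $q_n$ has squared length at most $\|q_n\|_n^2/\lambda_n$. Since $T_n/\lambda_n\ge1$, we obtain

$$N(h_n)^2\le CT_n/\lambda_n .$$

Fix $t>0$. The $T_n$ are averages of identically distributed integrable variables, so they are uniformly integrable. Hence $\mathbb{E}[N(h_n)^2;\lambda_n\ge t]\to0$. Conditioning on the design gives

$$\mathbb{E}[N(h_n)^2;\lambda_n<t]\le C(1+\sigma^2)\,\mathbb{E}[\lambda_n^{-1};\lambda_n<t]\le C(1+\sigma^2)\,t\,\mathbb{E}\lambda_n^{-2}.$$

Let $n\to\infty$, apply Lemma B.1, and then let $t\to0$. $\square$

**Proof of Corollary 3.** We first show that $(U_n)$ is bounded when $\sigma>0$. By (1) and (4), $E_n(\hat f_n)\to\sigma^2>0$ a.s. The $X_i$ are a.s. distinct, so some $u\in\mathcal F_m$ interpolates the first $n$ observations. If $J(\hat f_n)<U_n$, then $(1-\theta)\hat f_n+\theta u$ is feasible for small $\theta>0$, and its lack of fit is $(1-\theta)^2E_n(\hat f_n)$. This forces $E_n(\hat f_n)=0$. Hence a.s. $U_n=J(\hat f_n)$ for all large $n$, and so $(U_n)$ is bounded.

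In either case, then, $J(\hat f_n)\le\sup_jU_j<\infty$. The zero function is feasible, so $E_n(\hat f_n)\le E_n(0)\le2\|f_*\|_\infty^2+2\|\boldsymbol\varepsilon\|_n^2$. Theorem 3 now applies. $\square$
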